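# The Price of Private Denominators: A Fourth-Root Law for Distributed SGD with Adaptive Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workers that use adaptive learning rates can either synchronize their denominators or keep them private. We determine the cost of keeping them private, for arbitrary scale-free local optimizers and an arbitrary server. With IID data and finite variance, $n$ such workers are worth $n^{1/4}$ synchronized workers in the worst case, up to logarithms, however often they communicate. This speedup is also attainable. For convex problems in any fixed dimension, we obtain the minimax rate under every moment assumption from finite variance to bounded gradients, with or without resets of the optimizer state.

## 1 Introduction

Local SGD saves communication by averaging the workers' models only occasionally [20]. Combining it with AdaGrad [6] raises the question of what to do with the accumulated denominators. Local AdaAlter, due to Xie, Koyejo, Gupta and Lin [24], keeps them identical on all workers, at the cost of a second vector in every round. DiLoCo [5] and MuLoCo [21] make the opposite choice. Each worker normalizes its own gradients, and only model updates are exchanged.

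With non-IID data, private denominators are known to bias the solution [3, 22]. With IID data they look harmless, because every worker estimates the same second moment. One might expect a lazy denominator or a better outer optimizer to remove any remaining bias.

We show that no such repair exists, and we find how much is lost. The only property of the local optimizer that we use is its invariance to the scale of its gradients. Our contributions are the following.

- We prove that with private denominators, $n$ workers taking $T$ steps each have worst-case error $\tilde\Omega(1/\sqrt{n^{1/4}T})$ under finite variance. Shared denominators allow $\tilde O(1/\sqrt{nT})$. If the optimizer state is reset at a fixed period, the best possible rate drops from $T^{-1/2}$ to $T^{-1/8}$.
- We give an aggregation rule that matches these bounds for convex problems in any fixed dimension, under any moment of order $p\in[2,\infty]$. It also gives an $n^{1/4}$-fold speedup on smooth non-convex problems, independently of the dimension.
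- For coordinate-wise denominators, we exhibit the loss on a problem with sparse, bounded gradients that does not depend on $T$.

## 2 Related work

Analyses of adaptive methods with local steps usually share the optimizer state [24, 3, 4, 9] or keep it on the server [17]. The counterexamples of Chen et al. [3] and Wang et al. [22], and the study of preconditioner drift in [12], concern non-IID data. Wang et al. also propose restarting the local optimizer in every round. Rare large gradients are known to defeat particular optimizers, such as Adam [16] and signSGD [10].

The closest work is by Belilovsky et al. [1], who study how the inner optimizer affects scaling with the number of workers. They point out that transforming gradients before averaging creates a discrepancy even for IID data. We know of no earlier lower bound that covers all scale-free inner optimizers and all outer optimizers. The lower bound of Woodworth et al. [23] comes from a limit on the number of rounds, which we do not impose.

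Our statistical problem resembles multi-reference alignment [14], where each observation is known only up to a group action. We borrow Gaussian moment matching [2], alternating weights on the squares [19], and the use of the three-lines theorem in estimation [15]. Our reduction from convex optimization to sign queries uses ideas from [18, 25].

## 3 Problem formulation

We minimize $F(x)=\mathbb E f(x;z)$ with $n$ workers. At step $t\in[T]$, worker $i$ chooses a point and observes an unbiased stochastic gradient $G_{i,t}$ there, computed from a fresh sample. All samples are IID.

A worker's query points and messages are measurable functions of its own past gradients, the messages it has received, and a random seed. The server computes its messages and the output $\hat x$ from the messages it has received and a seed. Messages of any size may be sent at every step.

We divide each worker's steps into consecutive *lifetimes* of length $m$, where $m$ divides $T$. An optimizer state that is never reset has $m=T$. A state that is reset every $H$ steps has $m=H$.

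**Definition 1 (Private denominators).** A method is *private* if a worker's functions are unchanged when all its gradients in one lifetime are multiplied by the same positive number. It is *coordinate-wise private* if this holds with a separate positive number for each coordinate.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $N=nT$ | Total number of samples |
| $M=N/m$ | Total number of lifetimes |
| $N_{\rm eff}=mM^{1/4}$ | Effective number of samples, equal to $n^{1/4}T$ when $m=T$ |
| $[y]$ | The *ray* of a vector: $y/\lVert y\rVert$, with $[0]=0$ |
| $\lVert S\rVert_{L^r}$ | $(\mathbb E\lVert S\rVert^r)^{1/r}$, where $\lVert\cdot\rVert$ is the Euclidean norm |
| $c,\ C,\ \lesssim$ | Universal positive constants, and inequality up to such a constant |

## 4 Methodology

We first explain which methods are private and why they lose information. We then describe an aggregation rule that makes the best use of the remaining information.

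### 4.1 Preliminary

Algorithm 1 is the basic example. We use the convention $0/0=0$.

> **Algorithm 1: Local AdaGrad with private denominators**
>
> Start from $x_{i,0}=0$ and $B_{i,0}=0$. At step $t$, every worker $i$ does the following.
> 1. Set $B_{i,t}^2=B_{i,t-1}^2+G_{i,t}^2$, coordinate-wise.
> 2. Set $x_{i,t}=x_{i,t-1}-\eta\,G_{i,t}/B_{i,t}$.
> 3. If $H$ divides $t$, replace $x_{i,t}$ by the average of the models.

The method remains private if AdaGrad is replaced by RMSProp, AdamW, Lion, Shampoo or Muon, with stabilizing constant zero. It also remains private with lazy denominators, compressed model updates, and any outer optimizer. Local AdaAlter is not private, since it averages the accumulators.

**Algorithm 1 has no worst-case speedup.** Let $f(x;z)=zx$ and $q=1/(6T)$. Let $z$ equal $3$ with probability $q$, $-1$ with probability $2q$, and $0$ otherwise. The slope of $F$ is $q=\sigma/\sqrt{66T}$, where $\sigma^2=\mathbb Ez^2$. The normalized gradient has conditional mean $-q$ while the accumulator is zero, and at most $q$ afterwards. The accumulator is zero with probability at least $1/2$. Hence the expected average model never moves downhill, for any $n$, $H$ and $\eta$.

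**No private method has a linear speedup.** Now take $m=T$ and $q=1/(T\sqrt n)$. Let $z$ equal $3$ or $-1$ with probability $q/2$ each, and $0$ otherwise. With probability at least $1/2$, no worker sees two nonzero samples. A single nonzero sample reveals only its sign, so on this event $z$ and $-z$ are indistinguishable. On $[-D,D]$, one of these two problems therefore has expected error at least $qD/2=\sigma D/\sqrt{20\sqrt n\,T}$.

Our main lower bound also hides the workers that see two large samples. It adds many tiny gradients, which look like large ones after normalization.

### 4.2 Paired aggregation

A private worker can report the ratio of the norms of two of its gradients. For nonzero vectors $s_1,s_2$, define a matrix-valued function of $\omega\in\mathbb R$ by

$$\phi(s_1,s_2)(\omega)=\Big(\frac{\|s_1\|}{\|s_2\|}\Big)^{\mathrm i\omega}\begin{pmatrix}1\\ [s_1]\end{pmatrix}\begin{pmatrix}1\\ [s_2]\end{pmatrix}^{\!\top}.$$

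Set $\phi=0$ if either vector is zero. We regard $\phi$ as an element of the Hilbert space with norm

$$\|\phi\|_{\mathcal H}^2=\int\|\phi(\omega)\|_{\rm F}^2\,\frac{d\omega}{\pi(1+\omega^2)} .$$

Then $\|\phi\|_{\mathcal H}\le2$, and $\phi$ depends only on the ray $[(s_1,s_2)]$. For a random vector $S$ with independent copies $S_1,S_2$, put $\Gamma_S=\mathbb E\,\phi(S_1,S_2)$.

> **Algorithm 2: Paired aggregation**
>
> Input: a point $x$, a linear map $\Pi$, a family $\mathcal C$ of laws with nonzero means, and $k$ disjoint windows. A window consists of $2h$ steps within one lifetime of one worker.
> 1. In each window, the worker samples $2h$ gradients $G$ at $x$. It sums $\Pi G$ over each half to obtain $S_1,S_2$, and sends $[(S_1,S_2)]$.
> 2. The server computes the average $\hat\Gamma$ of the $k$ values $\phi(S_1,S_2)$.
> 3. It selects $S'\in\mathcal C$ with $\|\Gamma_{S'}-\hat\Gamma\|_{\mathcal H}$ within $k^{-1/2}$ of the infimum, and returns $[\mathbb ES']$.

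The selection can be made measurable because $\mathcal H$ is separable.

**Why ratios suffice:** The matrix $\Gamma_S$ describes moments of $S$ of imaginary order, and it can be estimated to accuracy $k^{-1/2}$. The mean is a moment of order one. Under finite variance, analytic continuation to order one costs a square root. Comparing two candidate laws of unknown scales costs another. The resulting accuracy $k^{-1/8}$ is that of an ordinary average of $k^{1/4}$ samples.

## 5 Theoretical analysis

We consider two problem classes and one noise assumption. All proofs are in Appendix A.

**Assumption 1 (Convexity).** $F$ is convex and differentiable. It is minimized over the ball $\mathcal X\subset\mathbb R^d$ of radius $D$ about the origin, and $\hat x\in\mathcal X$.

**Assumption 2 (Smoothness).** $\nabla F$ is $L$-Lipschitz on $\mathbb R^d$, and $F(0)-\inf F\le\Delta$.

**Assumption 3 (Bounded moments).** For some $p\in[2,\infty]$, we have $\|\nabla f(x;z)\|_{L^p}\le\sigma$ at every $x$.

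**Theorem 1 (Lower bound).** Fix any values of the parameters and any private method, and put $\zeta=\big(N_{\rm eff}\log^5(2M)\big)^{-(1-1/p)}$.

(a) There is a linear problem satisfying Assumptions 1 and 3 on which
$$\mathbb EF(\hat x)-\min_{\mathcal X}F\ \ge\ c\,\sigma D\,\big(N^{-1/2}+\zeta\big).$$

(b) There is a problem satisfying Assumptions 2 and 3 on which
$$\mathbb E\|\nabla F(\hat x)\|\ \ge\ c\min\{\sqrt{L\Delta},\ \sigma\zeta\}.$$

**Theorem 2 (Matching upper bound).** Let $m\ge2$ and $T\ge Cd^2\log^3(2N)$. There is a private method that does not know $\sigma$, communicates $O(d^2\log^2N)$ times, and under Assumptions 1 and 3 satisfies
$$\mathbb EF(\hat x)-\min_{\mathcal X}F\ \le\ \mathrm{poly}(d,\log N)\;\sigma D\,\Big(N^{-1/2}+N_{\rm eff}^{-(1-1/p)}\Big).$$

These theorems determine the minimax rate of private methods in every fixed dimension, up to logarithms. Table 2 shows the two extreme noise models.

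**Table 2: Minimax error divided by $\sigma D$, up to logarithms**

| Denominators | Finite variance ($p=2$) | Bounded gradients ($p=\infty$) |
|---|---|---|
| Shared | $(nT)^{-1/2}$ | $(nT)^{-1/2}$ |
| Private, never reset | $n^{-1/8}T^{-1/2}$ | $(nT)^{-1/2}+n^{-1/4}T^{-1}$ |
| Private, reset every $H\ge2$ steps | $H^{-3/8}(nT)^{-1/8}$ | $(nT)^{-1/2}+H^{-3/4}(nT)^{-1/4}$ |

Without resets, and up to logarithms, a linear speedup is possible exactly when $n\le T^{2(p-2)/(p+1)}$.

For non-convex problems, the fourth-root speedup is attainable without any dependence on $d$.

**Theorem 3 (Non-convex problems).** Let $m=T$. Under Assumptions 2 and 3 with $p=2$, a private method tuned with $L,\Delta,\sigma$ satisfies
$$\mathbb E\|\nabla F(\hat x)\|\ \lesssim\ \Big(\frac{L\Delta\sigma^2}{n^{1/4}\,T}\Big)^{1/4}+\sqrt{\frac{L\Delta}{T}} .$$

No larger power of $n$ can replace $n^{1/4}$ in a bound valid for all parameters. To see this, apply Theorem 1(b) with $L\Delta=\sigma^2\zeta^2$ and $T$ large.

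The hard problem in Theorem 1 depends on the lifetime. With sparse features, which are the standard motivation for AdaGrad [6, 7], one problem is hard for all training lengths at once, up to a limit set by the dimension.

**Theorem 4 (Power-law features).** Let $1<\alpha<2$ and $m=T$. For every $n$ and $d$, there are a number $\kappa\ge c\,n^{-1/4}\log^{-5}(2n)$ and a random linear problem on $[-1,1]^d$, neither depending on $T$, with the following properties.

- The gradient coordinates satisfy $|G_j|\le1$ and $\mathbb P(G_j\ne0)\le j^{-\alpha}$.
- For every $T\le(d/2)^\alpha$, every coordinate-wise private method has expected error at least $c\,\kappa\,T^{-(1-1/\alpha)}$.
- The rule $\hat x=-\operatorname{sign}\sum_{i,t}G_{i,t}$ has expected error at most $C_\alpha\,\kappa\,(\kappa nT)^{-(1-1/\alpha)}$, where $C_\alpha$ depends only on $\alpha$.

The last rule is also scale-free, but it normalizes after pooling. In this range of $T$, private methods need a factor $\tilde\Omega(n^{3/4})$ more steps to match it.

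## 6 Discussion

**Stabilizing constants.** Running an optimizer with constant $\epsilon$ on gradients $sG$ is the same as running it with $\epsilon/s$ on $G$. Suppose the output of a fixed method converges almost surely to that of a private method as $\epsilon\to0$. By bounded convergence, Theorem 1(a) then holds, with $c$ halved, once $\sigma/\epsilon$ is large enough. A stabilizing constant can therefore avoid the bound only if it is chosen using the scale of the gradients.

**What must be shared.** A worker's gradients over a lifetime are determined by their joint ray and one positive number. The entire loss in Theorem 1 comes from withholding that number.

**Limitations.** The results are worst-case statements. The hard law in Theorem 1 spans many orders of magnitude, and its logarithmic factor is large. For moderate $n$, the elementary $\sqrt n$ bound of Section 4.1 is stronger. Algorithm 2 establishes the exponent, and we do not claim that its selection step is efficient. We do not determine the optimal dependence on $d$ in Theorem 2, or the non-convex minimax rate for every value of $L\Delta$.

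## 7 Conclusion

Local AdaAlter shares its denominators across workers. We have shown that scale-free optimizers need some such sharing to guarantee a linear speedup, even with IID data and unlimited communication. Under finite variance, splitting the samples among $M$ private denominators divides the effective sample size by $M^{3/4}$, up to logarithms.

# Appendix

## A Proofs

**Lemma 1 ([11], Theorem 6.20).** For independent centered real random variables $X_t$ with sum $S$, and $2\le r<\infty$,
$$\|S\|_{L^r}\le Cr\big(\mathbb E|S|+\|\max_t|X_t|\|_{L^r}\big).$$

Subtracting the means shows that the inequality also holds without centering, with a larger $C$.

For finite measures, write $\mathsf H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$, and let $\|\nu-\nu'\|_1$ be the total mass of $|\nu-\nu'|$. We use the following standard facts.

- $\mathsf H$ is a metric and does not increase under measurable maps.
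- $\mathsf H^2(\nu,\nu')\le\|\nu-\nu'\|_1$.
- $\mathsf H^2$ is subadditive over sums of measures and over products of probability measures.
- For probability measures, the total variation distance is at most $\mathsf H$.

### A.1 The hard distribution

**Lemma 2.** For every $M\ge1$ there is $\kappa\ge cM^{-1/4}\log^{-5}(2M)$ with the following property. For every $m\ge1$ there is a random variable $X\in[-1,1]$ such that
$$\mu:=\mathbb EX=\kappa/m,\qquad \mathbb E|X|\le3\mu,\qquad\mathbb P(X\ne0)\le1/m .$$
Moreover, let $\mathcal R_\theta$ be the law of $[(\theta_1X_1,\dots,\theta_mX_m)]$, where the $X_t$ are independent copies of $X$. Then $\mathsf H^2(\mathcal R_\theta,\mathcal R_{\theta'})\le1/(4M)$ for all $\theta,\theta'\in\{\pm1\}^m$.

*Proof.* Set
$$J=\lceil\log_2M\rceil+24,\quad\Lambda=J^4,\quad\gamma=\frac{M^{-1/4}}3,\quad b=\frac1{36m},\quad q=\frac{\gamma b}{3\Lambda}.$$
We use two kinds of nonzero values. All variables in their definitions are independent.

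- A *spike* is $(-1)^je^{-2j^2-U}$. Here $U$ is uniform on $[0,1]$, and $j\in\{-J,\dots,J\}$ has probabilities $\pi_j=4^{-J}\binom{2J}{J+j}$.
- A *decoy* is $\pm e^{-Y}$ with a fair sign. Here $Y=\Lambda(1+E)+J^3Z$, where $E$ is standard exponential and $Z$ is standard normal.

Denote their laws by $P_{\rm s}$ and $P_{\rm d}$. Let $X^\circ$ have law $(1-b-q)\delta_0+bP_{\rm d}+qP_{\rm s}$. Obtain $X$ from $X^\circ$ by replacing a decoy with $0$ whenever $Y<\Lambda/2$.

*Step 1: moments.* We have $\pi_0\ge1/(2\sqrt J)$ and $\sum_{j\ne0}\pi_je^{-2j^2}\le0.28\,\pi_0$. Decoys are symmetric, so
$$\mu\ge0.72\,(1-e^{-1})\,q\pi_0\ge\frac q{5\sqrt J}.$$
The number $\kappa=m\mu$ does not depend on $m$ and satisfies the stated bound. Spikes contribute at most $(1.28/0.72)\mu\le2\mu$ to $\mathbb E|X|$. Decoys contribute at most $be^{-J^4/2}$, which is below $\mu$ because $\gamma\ge2^{-J/4}$. Also $b+q\le1/m$.

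Now split the law of $(\theta_tX_t^\circ)_{t\le m}$ as $\nu_0+\nu_1^\theta+\nu_2^\theta$, according to whether it contains no spike, one spike, or at least two. The measure $\nu_0=((1-b-q)\delta_0+bP_{\rm d})^{\otimes m}$ does not depend on $\theta$. We write $[\nu]$ for the image of $\nu$ under the ray map.

*Step 2: one spike.* Condition on the position $t$ of the spike and on $U$. Condition also on the positions, signs (after multiplication by $\theta$) and exponential variables of the $k$ decoys. The law of these data does not depend on $\theta$.

After dividing by the magnitude of the spike, the ray is a function of the sign $\theta_t(-1)^j$ and the vector $(Z_l-2j^2/J^3)_{l\le k}$. Changing $\theta_t$ changes their joint law by $2\|\chi\|_1$ in $\|\cdot\|_1$, where
$$\chi=\sum_j(-1)^j\pi_j\,\mathcal N\big(-(2j^2/J^3)\mathbf 1,\ I_k\big).$$
Put $a_j=2j^2\sqrt k/J^3$. Cauchy–Schwarz with respect to $\mathcal N(0,I_k)$ gives
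$$\|\chi\|_1^2\le\sum_{j,j'}(-1)^{j+j'}\pi_j\pi_{j'}e^{a_ja_{j'}}=\sum_{r\ge0}\frac1{r!}\Big(\sum_j(-1)^j\pi_ja_j^r\Big)^2 .$$
For $r<J$, the inner sum is a finite difference of order $2J$ of a polynomial of degree at most $2r$, so it vanishes. If $k\le J$, then $a_j\le1$, and hence $\|\chi\|_1^2\le2/J!\le2\cdot8^{-J}$. The probability of more than $J$ decoys is at most $(mb)^J=36^{-J}$. Therefore
$$\big\|[\nu_1^\theta]-[\nu_1^{\theta'}]\big\|_1\le2\sqrt2\cdot8^{-J/2}+2\cdot36^{-J}\le2^{-J}.\tag{1}$$

*Step 3: several spikes.* The density of $Y$ is
$$\rho(y)=\Lambda^{-1}\,\mathbb E\big[e^{-(y-\Lambda-J^3Z)/\Lambda}\,\mathbf 1\{y-\Lambda-J^3Z\ge0\}\big].$$
Thus $\rho(y+\Lambda)\ge\rho(y)/e$ for all $y$. Restricting the expectation to $Z\in[-1,0]$ gives $\rho(y)\ge1/(4\Lambda)$ on $[\Lambda,\Lambda+2J^2+1]$. The variable $2j^2+U$ has density at most $1$ and lies in $[0,2J^2+1]$.

Let $\mathcal T$ denote multiplication of a number or vector by $e^{-\Lambda}$. The preceding bounds give the inequalities of measures
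$$b\,\mathcal TP_{\rm d}\le3bP_{\rm d},\qquad q\,\mathcal TP_{\rm s}\le8\Lambda qP_{\rm d}\le3\gamma bP_{\rm d}.$$
The second also holds for the reflection of $P_{\rm s}$. On vectors with $\ell$ nonzero entries, it follows that
$$\frac{d\,\mathcal T\nu_2^\theta}{d\nu_0}\le3^\ell\sum_{r\ge2}\binom\ell r\gamma^r\le\gamma^26^\ell .$$
Since $(\sqrt{1+y}-1)^2\le y^2/4$ for $y\ge0$,
$$\mathsf H^2(\nu_0+\mathcal T\nu_2^\theta,\ \nu_0)\le\frac{\gamma^4}4\int36^\ell\,d\nu_0\le\frac{\gamma^4}4(1+36b)^m\le\gamma^4 .$$
The map $\mathcal T$ preserves rays. By the triangle inequality,
$$\mathsf H^2\big([\nu_0+\nu_2^\theta],\ [\nu_0+\nu_2^{\theta'}]\big)\le4\gamma^4.\tag{2}$$

*Step 4: conclusion.* Passing from $X^\circ$ to $X$ changes the $m$-tuple with probability at most $mb\,e^{-J^2/8}\le2^{-J-1}$. Together with (1) and (2), this gives
$$\mathsf H(\mathcal R_\theta,\mathcal R_{\theta'})\le\sqrt{4\gamma^4+2^{-J}}+2\cdot2^{-J/2}\le\frac1{2\sqrt M}.\qquad\blacksquare$$

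### A.2 Proof of Theorem 1

We use the two-point argument. Suppose two output laws are within total variation $1/2$, and two nonnegative losses sum to at least $2a$ at every point. Then one of the two expected losses is at least $a/2$. Our problems depend only on the first coordinate, which we call $x$.

**(a)** Take $X$ from Lemma 2. For $\theta=\pm1$, let $f(x;X)=s\theta Xx$ with $s=\sigma(3\mu)^{-1/p}$. Assumption 3 holds because $|X|\le1$ and $\mathbb E|X|\le3\mu$.

By Definition 1 and induction over the steps, rescaling the samples of one lifetime changes no query and no message. The output is therefore a function of the seeds and of $M$ independent rays. By Lemma 2, its laws for $\theta=1$ and $\theta=-1$ are within total variation $1/2$.

The two errors sum to $2s\mu D$. Hence one expected error is at least
$$s\mu D/2\ge\sigma D\mu^{1-1/p}/4\ge c\,\sigma D\zeta .$$
The bound $c\sigma D/\sqrt N$ holds for every method that uses $N$ samples, already on linear problems with gradients $\pm\sigma$ [13]. We take whichever problem gives the larger bound.

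**(b)** Apply Lemma 2 with $2m$ in place of $m$. Let
$$g=\min\{\sqrt{L\Delta},\ \sigma\mu^{1-1/p}/6\}.$$
Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=\max\{-2,\min\{2,Lx/g\}\}$. With independent copies $X,X'$, put
$$f(x;X,X')=\frac g\mu\big(\theta Xx+X'\varphi(x)\big).$$
Then $F_\theta'=g(\theta+\varphi')$ is $L$-Lipschitz, and $F_\theta(0)-\inf F_\theta=g^2/(2L)\le\Delta$. The gradient has $L^p$ norm at most $3(g/\mu)(3\mu)^{1/p}\le\sigma$.

The gradient is linear in $(\theta X,X')$. A lifetime therefore affects the run only through the ray of its $2m$ coefficients, and the two output laws are again within total variation $1/2$. Since $|F_1'|+|F_{-1}'|\ge2g$ everywhere, one expected gradient norm is at least $g/2$. ∎

### A.3 Recovering the mean from ratios

**Lemma 3.** Let $2\le r<\infty$, and let $S,S'\in L^r$ be random vectors with $A=\mathbb E\|S\|>0$ and $A'=\mathbb E\|S'\|>0$. Then
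$$\Big\|\frac{\mathbb ES}A-\frac{\mathbb ES'}{A'}\Big\|\le2\,\|\Gamma_S-\Gamma_{S'}\|_{\mathcal H}^{1-1/r}\ \frac{\|S\|_{L^r}}A\,\frac{\|S'\|_{L^r}}{A'} .$$

*Proof.* Both sides are invariant under separate rescalings of $S$ and $S'$, so assume $\|S\|_{L^r}=\|S'\|_{L^r}=1$. Put $\delta=\|\Gamma_S-\Gamma_{S'}\|_{\mathcal H}$. On the strip $0\le\operatorname{Re}s\le r$, define
$$U(s)=\mathbb E\big[\|S\|^s;\,S\ne0\big],\qquad V(s)=\mathbb E\big[\|S\|^{s-1}S;\,S\ne0\big].$$
Define $U',V'$ in the same way from $S'$. The function $\Psi=U'V-UV'$ is bounded and continuous on the strip, and analytic inside. It satisfies $\|\Psi(r+\mathrm i\omega)\|\le2$ and $\Psi(1)=A'\,\mathbb ES-A\,\mathbb ES'$.

Let $u=(U,V)(\mathrm i\omega)$ and $u'=(U',V')(\mathrm i\omega)$. Independence gives $\Gamma_S(\omega)=uu^*$. By Lagrange's identity,
$$\|uu^*-u'u'^*\|_{\rm F}^2\ge2\big(\|u\|^2\|u'\|^2-|u^*u'|^2\big)=2\sum_{j<l}|u_ju_l'-u_lu_j'|^2\ge\|\Psi(\mathrm i\omega)\|^2 .$$
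Let $\mathcal P$ be the Poisson extension of $\|\Psi(\mathrm i\omega)\|$ to the right half-plane. The Poisson kernel at $1$ is $1/(\pi(1+\omega^2))$, so $\mathcal P(1)\le\delta$ by Cauchy–Schwarz.

For $y>0$, consider
$$\|\Psi(s)y^{s-1}\|-\frac{\mathcal P(s)}y-\frac{2\operatorname{Re}s}r\,y^{r-1}.$$
This function is bounded, continuous and subharmonic on the strip, and nonpositive on its boundary. By the Phragmén–Lindelöf principle, it is nonpositive at $s=1$. Thus $\|\Psi(1)\|\le\delta/y+y^{r-1}$. Take $y=\delta^{1/r}$, or let $y\to0$ if $\delta=0$, and divide by $AA'$. ∎

**Lemma 4.** There is a universal $\delta_0>0$ with the following property. Let $X,X'$ be real random variables with $L^p$ norms at most $1$, and suppose $\mathbb EX\ge\xi>0$ and $\mathbb EX'\le-\xi$. Let $S,S'$ be sums of $h$ independent copies of $X,X'$, respectively. If $\|\Gamma_S-\Gamma_{S'}\|_{\mathcal H}\le\delta$ with $0<\delta\le\delta_0$, then
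$$\xi\le C\log^2(1/\delta)\Big(\frac\delta{\sqrt h}+\Big(\frac{\sqrt\delta}h\Big)^{1-1/p}\Big).\tag{3}$$

*Proof.* Put $\ell=\log(1/\delta)\ge2$, $\beta=h^{1/p}$ and $\tau=\beta\delta^{-1/p}$. By symmetry, assume $A=\mathbb E|S|\le\mathbb E|S'|$. Let $a=\mathbb ES$, so that $h\xi\le a\le A\le a+\sqrt h$.

Apply Lemmas 1 and 3 with $r=\min\{p,\ell\}$. We have $\|\max_t|X_t|\|_{L^r}\le\beta$ and $\delta^{1-1/r}\le e\,\delta^{1-1/p}$. Since the two means have opposite signs,
$$a/A\lesssim\ell^2\delta^{1-1/p}(1+\beta/A)^2.\tag{4}$$

Next, replace by zero every summand whose magnitude exceeds $\tau$. For $p=\infty$ this does nothing. Otherwise, each sum changes with probability at most $h\tau^{-p}=\delta$, and by at most $h\tau^{1-p}=\delta\tau$ in $L^1$. Each $\Gamma$ therefore moves by at most $8\delta$.

If $h\xi<2\delta\tau$, then (3) already holds. Otherwise, truncation preserves the signs of both means, and changes the means and first absolute moments by factors between $1/2$ and $3/2$. Applying Lemmas 1 and 3 to the truncated sums with $r=\ell$ gives
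$$a/A\lesssim\ell^2\delta\,(1+\tau/A)^2.\tag{5}$$

There are three cases.

- If $A\le\beta$, then (4) gives $a^2\le aA\lesssim\ell^2\delta^{1-1/p}\beta^2$.
- If $\beta<A\le\tau$, then multiplying (4) and (5) gives $a^2\lesssim\ell^4\delta^{2-3/p}\beta^2\le\ell^4\delta^{1-1/p}\beta^2$, since $p\ge2$.
- If $A>\tau$, then (5) gives $a\lesssim\ell^2\delta(a+\sqrt h)$. For small enough $\delta_0$, this implies $a\lesssim\ell^2\delta\sqrt h$.

In every case, (3) follows from $\xi\le a/h$. ∎

Finally, consider Algorithm 2, and let $S$ have the true law of a half-window sum. Since $\|\phi\|_{\mathcal H}\le2$, we have $\mathbb E\|\hat\Gamma-\Gamma_S\|_{\mathcal H}\le2/\sqrt k$. By McDiarmid's inequality, this distance exceeds its mean by $t$ with probability at most $e^{-kt^2/8}$.

Suppose a positive multiple of $S$ belongs to $\mathcal C$. Then the selected law satisfies $\|\Gamma_{S'}-\Gamma_S\|_{\mathcal H}\le2\|\hat\Gamma-\Gamma_S\|_{\mathcal H}+k^{-1/2}$. Hence, for $N\ge3$,
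$$\mathbb E\|\Gamma_{S'}-\Gamma_S\|_{\mathcal H}\le\frac5{\sqrt k},\qquad\mathbb P\Big(\|\Gamma_{S'}-\Gamma_S\|_{\mathcal H}>13\sqrt{\frac{\log N}k}\Big)\le N^{-2}.\tag{6}$$

### A.4 Proof of Theorem 2

A *sign query* consists of a point $x\in\mathcal X$ and a unit vector $w$. An answer $s\in\{\pm1\}$ is *valid* if $s\langle\nabla F(x),w\rangle\ge-\varepsilon$, where $\varepsilon\ge\sigma/N$ is fixed in Step 4. Note that $\|\nabla F\|\le\sigma$. In Steps 1–3 we assume that all answers are valid.

*Step 1: a gradient direction.* Fix $x$ and put $g=\nabla F(x)$. In any two-dimensional subspace, one query gives valid opposite answers for some $w$ and $-w$. Bisecting the half-circle between them gives two unit vectors with opposite answers at distance at most $1/N$. This takes $O(\log N)$ queries, and either vector $w$ satisfies $|\langle g,w\rangle|\le2\varepsilon$.

Start with $v=e_1$. For $j=2,\dots,d$, find such a vector $w_j$ in $\operatorname{span}(v,e_j)$, and replace $v$ by a unit vector of this plane orthogonal to $w_j$. At the end, $w_2,\dots,w_d,v$ are orthonormal. One more query orients $v$ so that $\langle g,v\rangle\ge-\varepsilon$. Therefore
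$$g=av+u,\qquad a\ge0,\quad\|u\|\le2\sqrt d\,\varepsilon .$$

*Step 2: cutting planes.* Begin with the set $\mathcal X$. Repeatedly compute $v$ at the centroid $x_j$ of the current set, and keep the points $y$ with $\langle v,y-x_j\rangle\le0$. Each cut retains at most a fraction $1-1/e$ of the volume [8].

Let $x^*$ be a minimizer. After $K=\lceil3d\log N\rceil$ cuts, some point $y$ of $x^*+(\mathcal X-x^*)/N$ has been removed, say at $x_j$. By convexity,
$$F(x_j)\le F(y)+\langle av+u,\,x_j-y\rangle\le F(x^*)+2\varepsilon D+4\sqrt d\,\varepsilon D .$$

*Step 3: selecting a point.* On any segment in $\mathcal X$, bisection with $O(\log N)$ queries finds an interval of length at most $2D/N$ with two properties. Its left end is either the start of the segment or has directional derivative at most $\varepsilon$. Its right end is either the end of the segment or has directional derivative at least $-\varepsilon$. By convexity, any point of the interval minimizes $F$ on the segment to within $4\varepsilon D$.

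Merge $x_1,\dots,x_K$ successively in this way. The result has error $O((K+\sqrt d)\,\varepsilon D)$. The total number of queries is at most some $Q=O(d^2\log^2N)$.

*Step 4: answering the queries.* Let $Q'=C_1Q\log N$ for a large constant $C_1$, and put $h=\lfloor\frac12\min\{m,T/Q'\}\rfloor$. The hypotheses give $h\ge1$, and hence $h\ge m/(4Q')$.

Each worker has at least $T/(4h)\ge Q'/2$ disjoint windows. Assign them evenly to the queries, in time order. Each query receives $k\ge N/(8hQ)\ge(C_1/4)\log N$ windows in total. In particular, $\delta=13\sqrt{(\log N)/k}\le\delta_0$.

Let $\xi$ be twice the right side of (3), and put $\varepsilon=\sigma\xi$. Answer the query $(x,w)$ by Algorithm 2 with $\Pi G=\langle G,w\rangle$. Take $\mathcal C$ to be the laws of sums of $h$ independent copies of a variable $X$ with $\|X\|_{L^p}\le1$ and $|\mathbb EX|\ge\xi$. If this family is empty, answer arbitrarily. The procedure is private and does not use $\sigma$.

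If $|\langle\nabla F(x),w\rangle|<\varepsilon$, both answers are valid. Otherwise $S/\sigma\in\mathcal C$, and (6) and Lemma 4 show that the answer is valid with conditional probability at least $1-N^{-2}$. Some answer is invalid with probability at most $Q/N^2\le1/N$, which adds at most $2\sigma D/N$ to the expected error.

Finally, $kh\ge N/(8Q)$ and $hk^{1/4}=h^{3/4}(kh)^{1/4}\ge N_{\rm eff}/(8Q')$. Together with $kh\le N$, these give
$$\frac1N\le\xi\le\mathrm{poly}(d,\log N)\Big(N^{-1/2}+N_{\rm eff}^{-(1-1/p)}\Big).\qquad\blacksquare$$

For the first row of Table 2, answer each query by the sign of a median-of-means estimate from its pooled samples. This rule is invariant under a common rescaling of all gradients, and it gives $\varepsilon\lesssim\sigma\sqrt{Q(\log N)/N}$.

### A.5 Proof of Theorem 3

Fix $x$ and put $g=\nabla F(x)$. We first show that one window per worker yields a vector $v$ with $\|v\|\le1$ and
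$$\mathbb E\langle v,g\rangle\ge\frac{\|g\|}2-\frac{12\,\sigma}{\sqrt{h\,n^{1/4}}}.\tag{7}$$

If $n<6^8$, take $v=[S_1]$ from the first worker. Then $\langle v,g\rangle\ge\|g\|-2\|S_1/h-g\|$, which gives (7).

Otherwise, let $\lambda=3n^{-1/8}\le1/2$. Run Algorithm 2 with $\Pi=I$, $k=n$ and
$$\mathcal C=\{S':\ \|\mathbb ES'\|\ge\lambda\|S'\|_{L^2}>0\}.$$
If $\|g\|<2\lambda\sigma/\sqrt h$, then (7) follows from $\langle v,g\rangle\ge-\|g\|$. In the remaining case, $\|S\|_{L^2}^2\le h^2\|g\|^2+h\sigma^2$ implies $S\in\mathcal C$. Lemma 3 with $r=2$, together with $\|[y]-[y']\|\le2\|y-y'\|/\|y\|$, gives
$$\|v-[g]\|\le4\lambda^{-2}\,\|\Gamma_S-\Gamma_{S'}\|_{\mathcal H}^{1/2}.$$
By (6), $\mathbb E\|v-[g]\|^2\le80/81$. Thus $\mathbb E\langle v,[g]\rangle\ge1/2$, and (7) holds.

Starting from the origin, perform $R=\lfloor T/(2h)\rfloor$ updates $x\leftarrow x-\eta v$ with $\eta=\sqrt{2\Delta/(LR)}$. Return a uniformly random one of the $R$ query points. Smoothness gives $F(x-\eta v)\le F(x)-\eta\langle v,g\rangle+L\eta^2/2$. Summing and using (7),
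$$\mathbb E\|\nabla F(\hat x)\|\le\sqrt{\frac{8L\Delta}R}+\frac{24\,\sigma}{\sqrt{h\,n^{1/4}}}\lesssim\sqrt{\frac{L\Delta h}T}+\frac\sigma{\sqrt{h\,n^{1/4}}}.$$
If $2h>T$, return the origin. The last bound still holds, because $\|\nabla F(0)\|\le\sqrt{2L\Delta}$. Choosing $h=\big\lceil\sigma\sqrt{T/(L\Delta n^{1/4})}\big\rceil$ proves the theorem. ∎

### A.6 Proof of Theorem 4

For each $j\le d$, take an independent variable $X_j$ from Lemma 2, with $M=n$ and lifetime $m_j=\lceil j^\alpha\rceil$. Its mean is $\mu_j=\kappa/m_j$. Draw $\theta$ uniformly from $\{\pm1\}^d$, and let $f(x;X)=\sum_j\theta_jX_jx_j$. The first property is immediate. The error at $x$ is $\sum_j\mu_j(1+\theta_jx_j)$.

A coordinate-wise private method depends on the samples only through one ray for each worker and coordinate. Given $\theta$, these rays are independent. If $m_j\ge T$, the ray of $T$ entries is a function of the ray of $m_j$ entries. By Lemma 2, flipping $\theta_j$ then changes the output law by at most $1/2$ in total variation. The expected error is therefore at least
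$$\frac12\sum_{T^{1/\alpha}\le j\le2T^{1/\alpha}}\mu_j\ \ge\ \frac\kappa{32}\,T^{-(1-1/\alpha)} .$$

The pooled mean of coordinate $j$ has variance at most $3\mu_j/N$. By Markov's inequality, the sign rule has expected error at most $2\sum_j\min\{\mu_j,\sqrt{3\mu_j/N}\}$. Use $\mu_j\le\kappa j^{-\alpha}$ and split the sum at $j=(\kappa N)^{1/\alpha}$. Since $1<\alpha<2$, both parts are at most $C_\alpha\kappa(\kappa N)^{-(1-1/\alpha)}$. ∎
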